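\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[remark]{Corollary}
\newtheorem{proposition}[remark]{Proposition}

\newcommand{\ybar}{\bar y}
\newcommand{\pbar}{\bar p}
\newcommand{\vbar}{\bar v}

\title{A short convergence proof for an incoherent feedforward circuit\\
used as a feedback controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Sontag's theorem on the positive solutions of
an incoherent feedforward loop, without autocatalysis, that controls a
population with an arbitrary real growth rate. One identity for a classical
function of Volterra type covers all parameter regimes, and convergence follows
from it by elementary calculus. No bound on trajectories, limit set, or
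stability theorem is used. When the limiting output is positive, the same
computation also gives a convergence rate and the exact asymptotics of the
population, including at the threshold between elimination and proliferation.
\end{abstract}

\section{Introduction}

The subject of this note is the main theorem of \cite{sontag16}, which
describes the long-time behavior of the system:
\begin{subequations}\label{sys}
\begin{align}
\dot x &= -ax+bu \label{sysx}\\
\dot y &= c\,\frac{u}{x}-\delta y \label{sysy}\\
\dot u &= (\lambda-\kappa y)u\,. \label{sysu}
\end{align}
\end{subequations}
Throughout, $a,b,c,\delta,\kappa>0$, the rate $\lambda$ is any real number, and
$x,y,u$ are positive functions of $t\ge0$. The first two equations form an
incoherent feedforward loop (IFFL): the input $u$ activates the output $y$
directly and inhibits it through $x$. The third closes the loop.

The model comes from immunology, where $u$ stands for a tumor or pathogen, $y$
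for the immune response, and $x$ for a regulatory population. The theorem says
that $y$ and $u/x$ always converge, and that $u$ dies out if
$ac\kappa>b\delta\lambda$ and tends to infinity if $ac\kappa<b\delta\lambda$.

The proof in \cite{sontag16} is the only one of the full statement that we have
found. It starts from the observation, which we also use, that $p=u/x$ and $y$
satisfy a planar system. The case $a+\lambda\le0$ is treated on its own. For
$a+\lambda>0$, that proof linearizes at two equilibria, builds invariant
rectangles, and applies the Poincar\'e-Bendixson Theorem. It then excludes a
homoclinic loop, convergence to the saddle, and, by Dulac's criterion, periodic
orbits. None of these steps is needed below.

Our ingredients are classical. The function $p-\pbar\ln p$ is Volterra's; see
\cite{hsu} for a survey of Lyapunov functions in population models. For
$a+\lambda>0$, the planar system is the delay-free case of the regulated
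logistic equation of Gopalsamy and Weng \cite{gw}, and Volterra's function plus
a square is a standard choice for models of that kind. Shoval, Alon, and Sontag
\cite{sas} use an energy argument for a related adapting circuit. Treating
boundary and interior equilibria together follows the theory of ``saturated''
equilibria of Lotka-Volterra systems \cite{hs,ta}. Faria and Muroya
\cite[Theorem 3.2]{fm} prove convergence to such equilibria in the presence of
feedback controls and delays, under a hypothesis that here becomes
$c\kappa\le b\delta$.

The shortest proof that we can assemble from the standard theorems takes this
Lyapunov function, checks that its sublevel sets are compact in a state space
suited to the sign of $a+\lambda$, and quotes LaSalle's principle or a global
Lyapunov theorem. Our gain over that route is smaller than our gain over
\cite{sontag16}, since the function is the same: we remove the compactness
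step and the quoted theorem. This is possible because the decay rate of the
function dominates a fixed positive definite quadratic form, even near $p=0$.
Lyapunov's own argument by contradiction then takes three sentences, and it is
the same for every $\lambda$.

\begin{remark}
As in \cite{sontag16}, the theorem takes a positive solution as given. Every
positive initial state produces one. Indeed, while the solution is positive,
$u\le u(0)e^{\lambda t}$, $x\ge x(0)e^{-at}$, and $y\ge y(0)e^{-\delta t}$. On a
bounded time interval, \eqref{sysx} and \eqref{sysy} then bound $x$ and $y$ from
above, and \eqref{sysu} keeps $u$ away from zero.
\end{remark}

\section{IFFL's in closed loop}

Let us first describe the idea. The ratio $p=u/x$ drives $y$ with gain $c$,
and $y$ drives $\ln p$ with gain $-\kappa$. Suppose that $(\pbar,\ybar)$ is the
expected limit. If we multiply the equation for $\ln p$ by $c(p-\pbar)$,
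multiply the equation for $y$ by $\kappa(y-\ybar)$, and add, then these two
couplings cancel. The left side is a total derivative, and only damping terms
remain on the right. We now state the theorem and carry this out.

\subsection{Convergence of the closed-loop system}

The following is Theorem 1 of \cite{sontag16}, with its piecewise formulas
written by means of a maximum.

\begin{theorem}\label{main}
Let $a,b,c,\delta,\kappa>0$ and $\lambda\in\mathbb R$. For a positive solution
$(x,y,u)$ of \eqref{sys}, put $p:=u/x$ and $v:=\dot u/u=\lambda-\kappa y$, and
let
\[
\ybar:=\frac{c\,\max\{0,a+\lambda\}}{b\delta+c\kappa}\,,\qquad
\pbar:=\frac{\delta}{c}\,\ybar\,,\qquad
\vbar:=\lambda-\kappa\ybar\,.
\]
Then $y(t)\to\ybar$, $p(t)\to\pbar$, and $v(t)\to\vbar$ as $t\to\infty$, and
\[
\lim_{t\to\infty}u(t)=
\begin{cases}
0 & \text{if } ac\kappa>b\delta\lambda\\
\infty & \text{if } ac\kappa<b\delta\lambda\,.
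\end{cases}
\]
\end{theorem}

\begin{proof}
Write $P:=p-\pbar$, $Y:=y-\ybar$, and $\sigma:=\max\{0,-(a+\lambda)\}$. The
definitions give $b\pbar+\kappa\ybar=a+\lambda+\sigma$ and $\sigma\pbar=0$.
Since $\dot p/p=\dot u/u-\dot x/x=a+\lambda-bp-\kappa y$, we have:
\begin{equation}\label{err}
\dot p/p=-bP-\kappa Y-\sigma\,,\qquad \dot y=cP-\delta Y\,.
\end{equation}
Let
\[
E:=cH(p)+\frac{\kappa}{2}\,Y^2\,,\qquad
H(p):=\int_{\pbar}^{p}\Bigl(1-\frac{\pbar}{z}\Bigr)dz
\]
(so $H(p)=p$ if $\pbar=0$). The function $H$ is continuous, vanishes at
$\pbar$, and increases strictly as $p$ moves away from $\pbar$. In particular
$E\ge0$. By \eqref{err}, and because $\sigma P=\sigma p\ge0$,
\begin{equation}\label{energy}
\dot E\;=\;cP(-bP-\kappa Y-\sigma)+\kappa Y(cP-\delta Y)
\;\le\;-bc\,P^2-\kappa\delta\,Y^2 .
\end{equation}

Thus $E$ is nonincreasing; suppose that its limit is positive. As a function of
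$(p,y)$, $E$ is continuous and zero at $(\pbar,\ybar)$, so there is a $\rho>0$
with $P^2+Y^2\ge\rho$ for all $t$. Then
$\dot E\le-\rho\min\{bc,\kappa\delta\}$ for all $t$, which contradicts $E\ge0$.

Hence $E\to0$, that is, $y\to\ybar$ and $H(p)\to0$. The strict monotonicity of
$H$ on each side of $\pbar$ gives $p\to\pbar$. Finally,
\[
\frac{d}{dt}\ln u\;=\;v\;\longrightarrow\;\vbar\;=\;
\min\Bigl\{\lambda\,,\;\frac{b\delta\lambda-ac\kappa}{b\delta+c\kappa}\Bigr\}.
\]
If $ac\kappa>b\delta\lambda$, the second entry is negative, so
$\ln u\to-\infty$. If $ac\kappa<b\delta\lambda$, both entries are positive, so
$\ln u\to+\infty$.
\end{proof}

\section{Adding quantitative information}

The proof of the theorem is complete. We record two further consequences of
\eqref{err} and \eqref{energy}. Both assume $a+\lambda>0$, so that $\pbar>0$
and $\sigma=0$. The first covers the threshold case, on which
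Theorem~\ref{main} makes no claim about the limit of $u$.

\begin{corollary}
If $a+\lambda>0$, then every positive solution of \eqref{sys} satisfies
\[
\lim_{t\to\infty}e^{-\vbar t}u(t)\;=\;
u(0)\left[\Bigl(\frac{\pbar}{p(0)}\Bigr)^{c}
e^{\,b(\ybar-y(0))}\right]^{\kappa/(b\delta+c\kappa)} .
\]
In particular, if $ac\kappa=b\delta\lambda$, then $u(t)$ converges to this
finite positive number.
\end{corollary}

\begin{proof}
By \eqref{err}, the derivative of $c\ln p+by$ is $-(b\delta+c\kappa)Y$. The
derivative of $\ln u-\vbar t$ is $-\kappa Y$. Therefore
\[
\ln u-\vbar t-\frac{\kappa}{b\delta+c\kappa}\,(c\ln p+by)
\]
is constant, and the formula follows from Theorem~\ref{main}. If
$ac\kappa=b\delta\lambda$, then $\lambda>0$ and $\vbar=0$.
\end{proof}

The second says that the exponential of the energy obeys a linear differential
inequality, with a rate that is the same for all initial states.

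\begin{proposition}
Suppose that $a+\lambda>0$, and let $k:=\min\{b\pbar,2\delta\}$. Along every
positive solution of \eqref{sys}, the function $W:=e^{E/(c\pbar)}-1$ satisfies
$\dot W\le-kW$. Consequently $|p-\pbar|+|y-\ybar|=O(e^{-kt/2})$, with an implied
constant that depends on the solution.
\end{proposition}

\begin{proof}
Put $\theta:=p/\pbar$, $Z:=\kappa Y^2/(2c\pbar)$, and
$F:=E/(c\pbar)=\theta-1-\ln\theta+Z$. Using $e^s\ge1+s$ twice, and
$e^{-Z}\le1$, we obtain:
\[
e^{-F}\;=\;\theta e^{1-\theta}e^{-Z}
\;\ge\;\bigl(1-(\theta-1)^2\bigr)e^{-Z}
\;\ge\;1-Z-(\theta-1)^2 .
\]
Dividing \eqref{energy} by $c\pbar$ therefore gives
\[
\dot F\;\le\;-b\pbar\,(\theta-1)^2-2\delta Z\;\le\;-k\,(1-e^{-F})\,.
\]
Multiplying by $e^F$ yields $\dot W\le-kW$, so $F\le W\le W(0)e^{-kt}$. The
last assertion follows because $\theta\to1$, and
$\theta-1-\ln\theta\sim(\theta-1)^2/2$ as $\theta\to1$.
\end{proof}

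\end{document}
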